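# Min-max optimization over time-varying graphs that stay close to a fixed graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication complexity of decentralized saddle point problems is proportional to $\sqrt\chi$ on static networks and to $\chi$ on time-varying ones, where $\chi$ is the network condition number. Nguyen, Rogozin, Metelev and Gasnikov proved that two edge changes per round force the factor $\chi$. In their construction the changes accumulate until a constant fraction of the network is rewired. We prove the same lower bound with one change per round, unweighted graphs of degree at most three, and only $O(\log\log\chi)$ edges of difference between *any* two graphs of the sequence. The order $\log\log\chi$ is optimal. We also determine the complexity when the network is a fixed graph with at most $d$ links down at a time. One failing link gives the factor $\chi^{2/3}$, and order $\log^2\chi$ failing links are necessary and sufficient for the factor $\chi$.

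## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),\tag{1}$$
where the convex-concave function $f_m$ is known only to node $m$. The nodes exchange messages in synchronous rounds over links that can go down and come back. For an $L$-smooth, $\mu$-strongly-convex-strongly-concave objective, the optimal number of rounds is $\frac L\mu\log\frac1\varepsilon$ times a *network factor*. We study how this factor depends on the variation of the network.

For minimization, the network factor is $\sqrt\chi$ on static graphs [2] and $\chi$ on arbitrarily changing graphs [3]. The corresponding min-max lower bounds are in [4, 5], and optimal methods are in [6]. Metelev et al. [7] limited the number of changes per round and obtained the lower bound $\chi^{j/(j+1)}$ with $12(j-1)$ changes. With weighted Laplacians, two changes per round already give $\chi$. This was proved for minimization in [8] and for problem (1) in [1, Theorem 5]. On the positive side, acceleration is possible with a well-connected permanent skeleton or small Markovian fluctuations [1, 7, 8]. Recent work [9] obtains it when the gossip matrix drifts slowly in norm or switches rarely.

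These lower bounds restrict the speed of the changes, but not their accumulation. In a physical network, however, failed links are repaired, and the graph stays near its design. We call a network a *$(d,a)$-network* if in every round it lacks at most $d$ links of a fixed reference graph and has at most $a$ additional links. Define
$$\Phi_d(\chi)=\begin{cases}\chi^{\frac{d+1}{d+2}}/d,&1\le d\le\log\chi,\\ d\chi/\log^2\chi,&\log\chi<d\le\log^2\chi,\\ \chi,&d>\log^2\chi,\end{cases}\qquad\qquad \Psi_d(\chi)=\chi^{1-2^{-d-1}}.$$
Our main result, Theorem 3, is the lower bound $\Phi_d(\chi)$ for $(d,0)$-networks and $\Psi_d(\chi)$ for $(d,3)$-networks. Table 1 compares it with earlier bounds.

| changes per round | deviation from a fixed graph | network factor | paper |
|---|---|---|---|
| 0 | none | $\sqrt\chi$ | [4] |
| unrestricted | unrestricted | $\chi$ | [5] |
| 2 | a constant fraction of the edges | $\chi$ | [1] |
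| 1 | one link down | $\chi^{2/3}$ | Theorem 3 |
| 1 | $\lceil\log^2\chi\rceil$ links down | $\chi$ | Theorem 3 |
| 1 | $\lceil\log_2\log\chi\rceil$ down, 3 additional | $\chi$ | Theorem 3 |

*Table 1: Lower bounds for problem (1), up to constants.*

We also prove matching upper bounds. They contain an additive term $\sqrt\chi\log M$, which is unavoidable under the assumptions of [1] and is of lower order unless $M$ is exponential in a power of $\chi$. The optimality statements in the abstract concern networks below that size.

The closest work that we know on this failure model is by Chlebus, Diks and Pelc [10]. For a fixed number $d$ of dynamic link failures, they showed that the worst-case broadcast time has order $D^{d+1}$, where $D$ is the diameter. Our nested chords are in the same spirit, but our bounds are spectral and cover growing $d$ and additional links. A bottleneck that moves with the information appears in [8, 11]. Splitting a bilinear chain between two groups of nodes follows [2, 4, 13]. We also use two classical tools for electrical networks, shorting and random paths [14].

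Section 2 fixes the model. Section 3 gives the algorithm and the upper bounds, and Section 4 proves the lower bounds.

## 2 Notation and Assumptions

Logarithms without a base are natural. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

**Smoothness and strong convexity.** The sets $\mathcal X,\mathcal Y$ are closed and convex. Put $\mathcal Z=\mathcal X\times\mathcal Y$, $z=(x,y)$, $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$.

**Assumption 1.** On $\mathcal Z$, the operator $F$ is $L$-Lipschitz and $\mu$-strongly monotone, and each $F_m$ is $L_{\max}$-Lipschitz.

As in [1], the ratio $L_{\max}/L$ is unrestricted. A point $\hat z$ is an $\varepsilon$-solution if $\|\hat z-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$, where $z^*$ solves (1).

**Decentralized communication.** Round $k$ uses an undirected graph $\mathcal G^k=(\mathcal V,\mathcal E^k)$ on $\mathcal V=\{1,\dots,M\}$, $M\ge2$. Each node knows its current neighbors. A *temporal path* either stays in place or crosses one available edge in each round.

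**Assumption 2.** There are integers $d\ge1$, $a\ge0$ and a graph $\hat{\mathcal G}=(\mathcal V,\hat{\mathcal E})$ such that $|\hat{\mathcal E}\setminus\mathcal E^k|\le d$ and $|\mathcal E^k\setminus\hat{\mathcal E}|\le a$ for all $k$.

No link has to be present in all rounds.

**Gossip matrices.** We fix $\chi\ge3$.

**Assumption 3.** For every $k$ there is a symmetric positive semidefinite matrix $W^k$ with $W^k_{uv}=0$ for distinct nodes that are nonadjacent in $\mathcal G^k$, with $\ker W^k=\operatorname{span}(\mathbf 1)$, and with $\lambda_{\max}(W^k)/\lambda^+_{\min}(W^k)\le\chi$.

In particular, every $\mathcal G^k$ is connected. Let $H^*=H^*(M,\chi,d,a)$ be the least integer such that, in every network satisfying Assumptions 2 and 3, any node can reach any other by a temporal path within any $H^*$ consecutive rounds.

## 3 Upper bounds

We first reduce problem (1) to bounding $H^*$, and then bound $H^*$ for two classes of networks. The results are collected in Table 2. Nothing in this section restricts the number of changes per round.

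| network | network factor | oracle calls per node |
|---|---|---|
| $(d,0)$, $d\le\log^2\chi$ | $\Phi_d(\chi)+\sqrt\chi\log M$ | $\frac L\mu\log\frac1\varepsilon$ |
| $(d,a)$ | $(a+1)^3d\,\Psi_d(\chi)+(a+1)\sqrt\chi\log M$ | $\frac L\mu\log\frac1\varepsilon$ |

*Table 2: Upper bounds, up to constants.*

**Extragradient with exact averaging.** Fix $H\ge H^*$. During the first $H$ rounds the nodes flood their neighbor lists in $\mathcal G^0$. All of them then compute the same breadth-first tree of $\mathcal G^0$, rooted at node 1. Its depth is at most $H$, since the constant sequence $\mathcal G^0$ satisfies Assumptions 2 and 3. In any round, at most $d+a$ tree edges are unavailable.

> **Algorithm 1** (`Average`). Node $m$ starts with a token containing its input vector.
> 1. For $2H$ rounds, every non-root node that holds a token passes it to its parent if that link is available. Tokens that meet are merged by adding their vectors.
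> 2. Each remaining token is labeled by its holder. For $H$ rounds, every node sends all labeled tokens it has seen to all its neighbors.
> 3. Every node returns the sum of the distinct tokens, divided by $M$.

**Lemma 1.** *Algorithm 1 returns the exact average at every node. Each message contains at most $2(d+a)$ labeled vectors.*

*Proof.* Step 1 preserves the sum, and step 2 delivers every token to every node.

For each token outside the root after step 1, choose one original token merged into it. The chosen tokens have never met. Each of them moved fewer than $H$ times, so it waited more than $H$ times. At most $d+a$ of them wait in any one round. Hence there are fewer than $2(d+a)$ of them, and the root holds one more. ∎

> **Algorithm 2.** Start from a common $z^0\in\mathcal Z$ and put $\gamma=1/(4L)$. For $j=0,1,\dots$, every node computes
> $$z^{j+1/2}=\operatorname{proj}_{\mathcal Z}\big(z^j-\gamma F(z^j)\big),\qquad z^{j+1}=\operatorname{proj}_{\mathcal Z}\big(z^j-\gamma F(z^{j+1/2})\big),$$
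> obtaining both values of $F$ by Algorithm 1.

**A spectral inequality for flooding.** Fix a source node and a starting time, and number the subsequent rounds $1,2,\dots$. Let $\tau(v)$ be the earliest time at which a temporal path from the source reaches $v$. *Layer $i$* is the set $\{v:\tau(v)=i\}$, and $n_i$ is its size. Let $T$ be the last time with $n_0+\dots+n_T\le M/2$. By connectivity, $n_i\ge1$ for $i\le T$.

It suffices to prove a uniform bound $T\le T^*$. Indeed, any node then reaches more than $M/2$ nodes in $T^*+1$ rounds. By time reversal, any node is reached from more than $M/2$ nodes in the next $T^*+1$ rounds. These two sets intersect, so $H^*\le2T^*+2$.

Call an edge $\{u,v\}\in\hat{\mathcal E}$ *long* if $\tau(v)-\tau(u)\ge2$. It *covers* the integers $t$ with $\tau(u)<t<\tau(v)$. An edge that covers $t$ is absent in round $t$, since otherwise $\tau(v)\le t$. Consequently, **every integer is covered by at most $d$ long edges**.

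For a function $\phi$ on the layers and an edge $e=\{u,v\}$, write $\Delta_e\phi=|\phi(\tau(u))-\phi(\tau(v))|$.

**Lemma 2.** *If $\phi(i)=0$ for $i\ge T$, then for every round $t\ge1$,*
$$\frac1{2\chi}\sum_in_i\phi(i)^2\le\sum_i\sqrt{n_in_{i+1}}\,\big(\phi(i)-\phi(i+1)\big)^2+\sum_{\substack{e\text{ long,}\\ \text{not covering }t}}(\Delta_e\phi)^2+\sum_{e\in\mathcal E^t\setminus\hat{\mathcal E}}(\Delta_e\phi)^2.\tag{2}$$

*Proof.* Normalize $W=W^t$ so that $\|W\|=1$, and put $g_v=\phi(\tau(v))$. The vector $g$ is supported on at most $M/2$ nodes, so its projection onto $\mathbf 1^\perp$ has squared norm at least $\|g\|^2/2$. Therefore
$$\frac{\|g\|^2}{2\chi}\le g^\top Wg=-\sum_{u<v}W_{uv}(g_u-g_v)^2.$$
The sum of the entries of $W$ between layers $i$ and $i+1$ has absolute value at most $\sqrt{n_in_{i+1}}$. Every other nonzero term comes from a long edge present in round $t$ or from an additional edge. For these terms we use $|W_{uv}|\le1$. ∎

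**Networks with failing links.**

**Theorem 1.** *If $a=0$ and $d\le\log^2\chi$, then $H^*=O\big(\Phi_d(\chi)+\sqrt\chi\log M\big)$.*

*Proof.* Split the times $i=0,\dots,T$ into phases according to the interval $[2^j,2^{j+1})$ that contains $n_0+\dots+n_i$. There are at most $\log_2M$ phases. Fix a phase $[i_0,i_1]$ with $h=i_1-i_0\ge1$, and put $s=n_0+\dots+n_{i_0}$. Then $n_0+\dots+n_{i_1}\le2s$ and $h\le s$.

*Step 1: replacing long edges by short ones.* Consider the long edges whose ends lie in layers $\alpha<\beta$ with $i_0<\beta\le i_1$. Replace $\alpha$ by $\max\{\alpha,i_0\}$. Such an edge $e$ *spans* the steps $i$ with $\alpha\le i<\beta$. For these $i$ put
$$r_e(i)=\beta-i,\qquad\rho_e(i)=2\sqrt{(\beta-\alpha)/r_e(i)}\ge2.$$
Since $\sum_{r=1}^\ell r^{-1/2}\le2\sqrt\ell$, we have
$$\sum_i\frac1{\rho_e(i)r_e(i)}\le1,\qquad\sum_i\rho_e(i)\le4(\beta-\alpha).\tag{3}$$
Define
$$\Lambda_i(r)=\sqrt{n_in_{i+1}}+\sum_{e\text{ spans }i,\ r_e(i)\le r}\rho_e(i)r_e(i).$$

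Take $t\in(i_0,i_1]$. Let $\phi=1$ up to $i_0$ and $\phi=0$ from $t$ on, with decrements $\delta_i=\phi(i)-\phi(i+1)$. A long edge that contributes to (2) has $i_0<\beta\le t$. By (3) and Cauchy–Schwarz, $(\Delta_e\phi)^2\le\sum_i\rho_e(i)r_e(i)\delta_i^2$. Thus $s/(2\chi)\le\sum_i\Lambda_i(t-i)\delta_i^2$. Choosing $\delta_i$ proportional to $1/\Lambda_i(t-i)$ gives
$$\sum_{i_0\le i<t}\frac1{\Lambda_i(t-i)}\le\frac{2\chi}s.\tag{4}$$

*Step 2: choosing a step.* An edge that spans $i$ covers $i$ or $i+1$, so at most $2d$ edges span $i$. By (3), $\sum_i\sum_e\rho_e(i)\le8dh$. Also $\sum_{i_0\le i<i_1}\sqrt{n_in_{i+1}}\le2s$. By Markov's inequality, at least $h/4$ of the steps $i\in[i_0,i_1)$ satisfy
$$Y:=i_1-i\ge h/2,\qquad\sum_e\rho_e(i)\le64d,\qquad\sqrt{n_in_{i+1}}\le16s/h.$$
Summing (4) over the $h$ values of $t$, we find one such step with
$$R:=\sum_{r=1}^Y\frac1{\Lambda_i(r)}\le\frac{8\chi}s.\tag{5}$$

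Fix this $i$. The spanning edges with $r_e(i)\ge2$ all cover $i+1$, so their number $p$ is at most $d$. List their parameters as $(r_j,\rho_j)$, with $2\le r_1\le\dots\le r_p\le Y$. Absorb the edges with $r_e(i)=1$ into $w:=80ds/h\ge16s/h+64d$. Then
$$\Lambda_i(r)\le w+\sum_{j:\,r_j\le r}\rho_jr_j,\qquad\sum_j\rho_j\le64d.$$

*Step 3: three bounds on $h$.* Put $r_0=1$ and $r_{p+1}=Y+1$. For $0\le j\le p$ let
$$Q_j=w+\sum_{l=1}^j\rho_lr_l\ge r_j,\qquad u_j=\frac{r_{j+1}-r_j}{Q_j}.$$
Then $\sum_ju_j\le R$ and $r_{j+1}\le(1+u_j)Q_j$. Hence $Q_{j+1}\le(1+\rho_{j+1})(1+u_j)Q_j$ for $j<p$. By the AM–GM inequality,
$$\frac h2\le w\prod_{j=1}^p(1+\rho_j)\prod_{j=0}^p(1+u_j)\le w\,65^d\Big(1+\frac R{d+1}\Big)^{d+1}.$$
With (5), this gives, for an absolute constant $B>1$,
$$h^2\le s\Big(B\max\Big\{1,\frac\chi{ds}\Big\}\Big)^{d+1}.\tag{6}$$

Next, by Cauchy–Schwarz,
$$\log^2\Big(1+\frac Y{1+w}\Big)\le\Big(\sum_{r=1}^Y\frac1{r+w}\Big)^2\le R\sum_{r=1}^Y\frac{\Lambda_i(r)}{(r+w)^2}\le R\Big(1+\sum_j\rho_j\Big)\le65dR.$$
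Therefore
$$h^2\le320\,ds\,\exp\sqrt{520\,d\chi/s}.\tag{7}$$

Finally, $\Lambda_i(r)\le16s/h+64dY$ for $r\le Y$. So (5) gives $s/(8\chi)\le32s/h^2+64d$, and
$$h^2\le512\chi\qquad\text{if }s\ge1024\,d\chi.\tag{8}$$

*Step 4: summing over the phases.* By (8), the phases with $s\ge1024d\chi$ take $O(\sqrt\chi\log M)$ rounds in total. Since $h\le s$, the phases with $s\le s_0$ take $O(s_0)$ rounds, for any $s_0$.

First take $s_0=2080\,d\chi/\log^2\chi$. For $s_0<s<1024d\chi$, (7) gives $h=O(\sqrt{ds}\,\chi^{1/4})$. These bounds sum to $O(d\chi^{3/4})$. Hence
$$T=O\big(d\chi/\log^2\chi+\sqrt\chi\log M\big).$$
This proves the theorem for $d\ge c\log\chi$, for any fixed $c>0$. Indeed, if $c\log\chi\le d\le\log\chi$, then $d\chi/\log^2\chi\le\chi/d\le e^{1/c}\Phi_d(\chi)$.

Now let $d<c\log\chi$. Put $\Phi=\Phi_d(\chi)$ and $s_0=2B\Phi$. Since $(\chi/(d\Phi))^{d+1}=d\Phi$, for $s>s_0$ inequality (6) gives
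$$h^2\le sB^{d+1}+Bd\Phi^2(B\Phi/s)^d\le sB^{d+1}+B^2\Phi^3/s.$$
So the phases with $s_0<s<1024d\chi$ take $O(\sqrt{d\chi B^{d+1}}+\Phi)$ rounds. For a small absolute $c$, the first term is $O(\chi^{0.6})$. This is $O(\Phi)$, because $\Phi\ge\chi^{2/3}/\log\chi$. ∎

**Networks with failing and additional links.** An additional link can bypass the bottleneck found above. We therefore use test functions supported away from the ends of the additional links.

**Theorem 2.** *For all $d\ge1$ and $a\ge0$,*
$$H^*=O\big((a+1)^3d\,\Psi_d(\chi)+(a+1)\sqrt\chi\log M\big).$$

*Proof.* For an integer interval $I\subseteq[1,T]$ put $n(I)=\sum_{i\in I}n_i\ge|I|$. Say that $I$ has *order $j$* if at least $d-j$ long edges cover all of $I$. Let $\Gamma=C_0(a+1)^3d\chi$, with $C_0$ a large absolute constant, and let $\theta_j=\Gamma^{1-2^{-j-1}}$. We prove by induction on $j=-1,0,\dots,d$ that
$$|I|^3\le\theta_j^2\,n(I)\quad\text{for every }I\text{ of order }j.\tag{9}$$
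No nonempty interval has order $-1$, so the base case holds.

Let $I$ have order $j\ge0$. Fix $t\in I$ and put $\sigma=\sqrt{d\chi\theta_{j-1}}\ge\sqrt\chi$. Remove from $I$ the at most $2a$ layers that contain ends of edges of $\mathcal E^t\setminus\hat{\mathcal E}$. Let $I'$ be a longest remaining interval, so that $|I|\le(2a+1)(|I'|+1)$. If $I'$ is empty, (10) below is immediate. Otherwise let $i^*$ be a middle point of $I'$, and consider the intervals $B_r=[i^*-r,i^*+r]$ contained in $I'$.

Split their radii into phases according to the dyadic range of $n(B_r)$. Fix a phase $[r,r+h]$ with $h\ge1$ and put $s=n(B_r)$. Then $n(B_{r+h})\le2s$ and $h\le s$. Let $\phi$ equal 1 on $B_r$, decrease linearly to 0 at $i^*\pm(r+h)$, and vanish elsewhere. In (2), the last sum is zero and the first sum on the right is at most $2s/h^2$.

Consider one of the two ramps of $\phi$, including both of its endpoints. For a long edge $e$ not covering $t$, let $I_e$ be the set of points of this ramp covered by $e$. A long edge covers at least one end of every step it passes over. So the ramp contributes at most $2|I_e|/h$ to $\Delta_e\phi$. The edge $e$ is not among those covering all of $I$, so $I_e$ has order $j-1$. By the induction hypothesis and Cauchy–Schwarz,
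$$\sum_e|I_e|^2\le\theta_{j-1}\sum_e\sqrt{|I_e|\,n(I_e)}\le\theta_{j-1}\sqrt{d(h+1)\cdot2ds}\le2d\theta_{j-1}\sqrt{hs}.$$
Taking both ramps into account, (2) becomes
$$\frac s{2\chi}\le\frac{2s}{h^2}+\frac{32\,d\theta_{j-1}\sqrt s}{h^{3/2}}.$$
Thus $h=O(\sqrt\chi+\sigma^{4/3}s^{-1/3})$. Use this bound when $s>\sigma$, and $h\le s$ otherwise. Summing over the phases gives
$$|I|=O\Big((a+1)\big[\sigma+\sqrt\chi\,\log(2+n(I)/\sigma)\big]\Big),\tag{10}$$
with a constant that does not depend on $C_0$.

If $n(I)\le\sigma$, then $|I|^3\le\sigma^2n(I)$. Otherwise (10) gives $|I|^3=O((a+1)^3\sigma^2n(I))$. Since $\theta_j^2=C_0(a+1)^3\sigma^2$, this proves (9) for large $C_0$.

The interval $[1,T]$ has order $d$. Apply (10) to it and use $(a+1)\sigma\le\theta_d\le C_0(a+1)^3d\,\Psi_d(\chi)$. ∎

**Corollary 1.** *Under Assumptions 1–3, Algorithm 2 finds an $\varepsilon$-solution with $O(\frac L\mu\log\frac1\varepsilon)$ oracle calls per node and $O(H\frac L\mu\log\frac1\varepsilon)$ rounds, where $H$ is the bound of Theorem 1 or Theorem 2.*

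*Proof.* By Lemma 1, every node runs the exact extragradient method. Its standard one-step inequality (see [15]) is
$$\|z^{j+1}-z^*\|^2\le\|z^j-z^*\|^2-2\gamma\mu\|z^{j+1/2}-z^*\|^2-(1-\gamma^2L^2)\|z^{j+1/2}-z^j\|^2.$$
For $\gamma=1/(4L)$ the right side is at most $(1-\frac\mu{4L})\|z^j-z^*\|^2$. Each iteration takes $6H$ rounds. ∎

## 4 Lower bounds

We use the class of algorithms from [1].

**Definition 1.** In a *black-box procedure* (BBP), node $m$ keeps sets $\mathcal M_m^x$ and $\mathcal M_m^y$, both initially $\{0\}$.

- **Local computation.** Any finite number of times between rounds, the node may add points of $\operatorname{span}\{x',\nabla_xf_m(x'',y'')\}$ to $\mathcal M_m^x$ and points of $\operatorname{span}\{y',\nabla_yf_m(x'',y'')\}$ to $\mathcal M_m^y$. Here $x',x''\in\mathcal M^x_m$ and $y',y''\in\mathcal M^y_m$.
- **Communication.** Each memory is replaced by the span of itself and the corresponding memories of the current neighbors.
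- **Output.** The points $\hat x$ and $\hat y$ lie in the spans of all $x$-memories and all $y$-memories, respectively.

For unconstrained problems, Algorithm 2 with $z^0=0$ is a BBP.

**Theorem 3.** *Let $L>\mu>0$, $\chi\ge3$ and $d\ge1$. Let either (a) $a=0$ and $D=\Phi_d(\chi)$, or (b) $a=3$ and $D=\Psi_d(\chi)$. There is a periodic $(d,a)$-network on at most $\chi$ nodes such that:*

1. *every graph is connected, has maximum degree at most three, and has an unweighted Laplacian with condition number at most $\chi$;*
2. *consecutive graphs differ in at most one edge.*

*Moreover, for every $K$ there is a problem (1) on $\mathbb R^n\times\mathbb R^n$, with $z^*\ne0$ and every $F_m$ being $L$-Lipschitz and $\mu$-strongly monotone, for which the output of any BBP after $K$ rounds on this network satisfies*
$$\|\hat x-x^*\|^2+\|\hat y-y^*\|^2\ge\frac12\exp\Big(-\frac{C\mu}{L-\mu}\Big(1+\frac KD\Big)\Big)\|z^*\|^2 .$$
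*Here $C$ is an absolute constant.*

Take $d=\lceil\log^2\chi\rceil$ in case (a), or $d=\lceil\log_2\log\chi\rceil$ in case (b). Then $D=\Theta(\chi)$, and we recover the complexity bound of [1, Theorem 5] on a much smaller class of networks. In the second case any two graphs of the sequence differ in at most $2\lceil\log_2\log\chi\rceil+6$ edges.

*Proof.* We first assume that $\chi$ exceeds a large absolute constant.

**The network.** The reference graph is the path $1,2,\dots,M$ together with a matching, whose edges we call *chords*. A chord $\{u,v\}$ *crosses* position $t$ if $u\le t<v$. The *width* is the largest number of chords that cross one position.

Let $G_t$ be the reference graph with all chords crossing $t$ removed. If the width is at most $d$, then $G_t$ lacks at most $d$ reference edges. The graphs $G_{t-1}$ and $G_t$ can differ only in the chord at node $t$. The only edge of $G_t$ that crosses $t$ is $\{t,t+1\}$.

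Put $P=\lfloor M/3\rfloor$. Let $\mathcal V_1$ consist of the first $P$ nodes and $\mathcal V_2$ of the last $P$ nodes. The network alternates between two *sweeps* of $P$ rounds each. The right sweep uses $t=P,\dots,2P-1$, and the left sweep uses $t=2P,\dots,P+1$.

**Lemma 3.** *If a temporal path visits $\mathcal V_1,\mathcal V_2,\mathcal V_1,\dots$ in this order $N$ times in total within $K$ rounds, then $N\le2(1+K/P)$.*

*Proof.* A path located in $[1,t]$ before a round with position $t$ is in $[1,t+1]$ after it. So it cannot go from $\mathcal V_1$ to $\mathcal V_2$ within a right sweep. Symmetrically, it cannot go from $\mathcal V_2$ to $\mathcal V_1$ within a left sweep. Hence each sweep contains at most two of the $N$ visits. ∎

It remains to choose the chords so that $M=\Omega(D)$ and all condition numbers are at most $\chi$. For $g\in\mathbb R^M$, let $\mathcal D(g)$ be the sum of $(g_u-g_v)^2$ over the edges of the current graph. Let $\mathcal D_{[u,v]}(g)$ be the same sum over the reference edges with both ends in $[u,v]$.

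**Case (a).** Suppose that
$$(g_u-g_v)^2\le R\,\mathcal D_{[u,v]}(g)\qquad\text{for all }g\text{ and all }u<v.\tag{11}$$
Passing through the edge $\{t,t+1\}$ if necessary, we get $(g_u-g_v)^2\le(2R+1)\mathcal D(g)$ for every pair of nodes of $G_t$. We have $\sum_v(g_v-\bar g)^2=\frac1M\sum_{u<v}(g_u-g_v)^2$, and the largest Laplacian eigenvalue is at most 6. So the condition number of $G_t$ is at most $3M(2R+1)$.

**Lemma 4.** *For all $M\ge2$ and $d\ge1$ there is a set of chords of width at most $d$ that satisfies (11) with $R=O(dM^{1/(d+1)})$.*

*Proof.* Given integers $b_0,\dots,b_d\ge2$, define words as follows. The word $w_0$ consists of $b_0$ dots. The word $w_j$ consists of $b_j$ consecutive copies of the bracketed word $(w_{j-1})$. The letters of $w_d$ are the nodes of the path, and chords join matching brackets. The width is $d$. An edge has *level $j$* if it lies under exactly $d-j$ other chords.

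The *greedy path* from $u$ to $v>u$ moves right and takes a chord whenever that does not overshoot $v$. Once it enters a pair of brackets, it never leaves that pair. So its level first rises and then falls. It has at most two stretches at level $j$, each with $O(b_j)$ edges.

Take all $b_j=\lceil M^{1/(d+1)}\rceil$ and keep only the first $M$ nodes. The greedy path stays in $[u,v]$ and has $O(dM^{1/(d+1)})$ edges. Cauchy–Schwarz gives (11). ∎

**Lemma 5.** *Let $M=14N$, and let $c\ge1$ be a power of two. There is a set of chords of width at most $5c(1+\log_2N)$ that satisfies (11) with $R=O(1+c^{-1}\log N)$.*

*Proof.* We first build a multigraph on $\{1,\dots,N\}$. Put
$$X_0=\mathbb Z,\qquad X_j=2^{j-1}+2^j\mathbb Z\ \ (j\ge1),\qquad c_j=\min\{2^j,c\},\qquad\ell_j=2^jc_j.$$
Note that $\ell_{j+1}/\ell_j\in\{2,4\}$. For $0\le j\le\log_2N$, the edges of *type $j$* join each $u\in X_j$ to $u+\ell_j$, and to the nearest point of $X_{j+1}$ strictly on each side of $u$. Keep the edges with both ends in $[1,N]$. The sets $X_1,X_2,\dots$ are disjoint, so all degrees are at most 12. At most $c_j+4\le5c$ edges of type $j$ cross any position.

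Given $u<v$, we construct a random path from $u$ to $v$ inside $[u,v]$. If $v-u<10$, use unit steps. Otherwise let $J$ be the largest index with $10\ell_J\le v-u$. Start from $u_0=u$. From $u_j\in X_j$, $j<J$, make a uniformly random number of steps $+\ell_j$, between $0$ and $\ell_{j+1}/\ell_j-1$. Then move right to the next point of $X_{j+1}$, and call it $u_{j+1}$.

By induction, $u_j$ is uniform on the $c_j$ residue classes of $X_j$ modulo $\ell_j$. Indeed, the random steps make the position uniform on $X_j$ modulo $\ell_{j+1}$. The last move maps these classes two-to-one onto the classes of $X_{j+1}$. Also $u_J-u\le5\sum_{j<J}\ell_j\le5\ell_J$.

Run the mirror construction from $v$ to a point $v_J$. Then $v_J\ge u_J$. Couple the two paths so that $u_J\equiv v_J\pmod{\ell_J}$, and join their ends by fewer than 40 steps $+\ell_J$.

Let $p_e$ be the expected number of uses of an edge $e$. The path has $O(1)$ edges of type $j$, all within $O(1)$ steps of $u_j$ or $v_j$. Each of these two points takes any given value with probability at most $1/c_j$. So $p_e=O(1/c_j)$ for edges of type $j$, and
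$$\sum_ep_e^2=O\Big(\sum_{j\le J}1/c_j\Big)=O(1+c^{-1}\log N).$$
We have $|g_u-g_v|\le\sum_{e=\{u',v'\}}p_e|g_{u'}-g_{v'}|$. Cauchy–Schwarz now gives (11) for the multigraph.

Finally, replace each point by a block of 14 consecutive path nodes. Turn the edges into chords by giving them distinct ends among the interior nodes of the blocks. This gives the stated width, because the chords over a block come from the edges crossing one of its two neighboring positions, and at most $c_j+1+4$ such edges have type $j$; for $c_j\ge2$ this is at most $5c$. For $c_j=1$ we order the chord ends inside each block so that all chords going left precede all chords going right. With this order, used for all types, the number of chords crossing a position inside a block never exceeds the larger of the numbers at its two boundaries.

To join two nodes, walk along the path to the first and last blocks lying entirely between them, and follow the random path between these blocks. If there is no such block, the distance is $O(1)$. Blocks and degrees have bounded size, so the bound on $\sum_ep_e^2$ changes by at most a constant factor. ∎

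If $d\le\log\chi$, use Lemma 4. The condition number is $O(dM^{(d+2)/(d+1)})$, so we can take $M=\Omega(\Phi_d(\chi))$. If $\log\chi<d<5(1+\log_2\chi)$, do the same with $\lfloor\log\chi\rfloor$ in place of $d$. This changes $\Phi_d(\chi)$ only by a constant factor.

For larger $d$, use Lemma 5 with $N\le\chi$ and the largest power of two $c$ such that $5c(1+\log_2\chi)\le d$. The condition number is $O(M(1+d^{-1}\log^2\chi))$, and again $M=\Omega(\Phi_d(\chi))$ is admissible.

**Case (b).** We may assume $d\le\lceil\log_2\log\chi\rceil$, since $\Psi_d(\chi)=\Theta(\chi)$ from this value on. Take the whole word $w_d$ from the proof of Lemma 4, and put $N_j=b_0\cdots b_j$ and $N_{-1}=1$. The length of $w_j$ is $N_j(1+2\sum_{0\le i<j}1/N_i)$, which lies in $[N_j,3N_j]$.

Insert four new path nodes before every letter, and one after the last letter. Then all chord ends are multiples of 5, and $M=\Theta(N_d)$. Add to $G_t$ the links
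$$\{1,u\}\ \text{ for } u\equiv1\ (\mathrm{mod}\ 5),\ t-5\le u\le t;\qquad\{u,M\}\ \text{ for } u\equiv4\ (\mathrm{mod}\ 5),\ t<u\le t+6.$$
There is always at least one link of each kind, and there are at most three in total. Degrees remain at most three. None of these links crosses $t$, so Lemma 3 still holds.

The step from $t-1$ to $t$ changes at most one edge. For $t\equiv1,2,3,4\pmod5$ it respectively adds a left link, removes a left link, adds a right link, or removes a right link. For $t\equiv0$ it can only toggle a chord.

**Lemma 6.** *These graphs have condition number $O(\sum_{j=0}^db_jN_j)$.*

*Proof.* For $v\le t$, let $\pi_v$ be the greedy path from 1 to $v$. It is present in $G_t$. Let $\omega_e$ be the number of these paths that contain $e$. A path uses an edge of level $j<d$ only if its target lies under the innermost chord above that edge. Hence $\omega_e=O(N_j)$ at level $j$; this also holds for $j=d$. Each $\pi_v$ has $O(b_j)$ edges of level $j$. By Cauchy–Schwarz,
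$$(g_v-g_1)^2\le\Big(\sum_{e\in\pi_v}\omega_e\Big)\sum_{e=\{u,u'\}\in\pi_v}\frac{(g_u-g_{u'})^2}{\omega_e}.$$
Summing over $v$ gives $\sum_{v\le t}(g_v-g_1)^2=O(\sum_jb_jN_j)\,\mathcal D(g)$. The mirror argument gives the same bound for $\sum_{v>t}(g_v-g_M)^2$.

Thanks to the additional links, nodes 1 and $M$ are joined by a path of at most 13 edges. So $M(g_1-g_M)^2=O(N_d)\mathcal D(g)$. Together these bounds give $\sum_v(g_v-g_1)^2=O(\sum_jb_jN_j)\mathcal D(g)$, which proves the lemma. ∎

Let $c>0$ be a small absolute constant, and choose
$$\chi_j=c\chi4^{j-d},\qquad b_j=\big\lfloor\sqrt{\chi_j/N_{j-1}}\big\rfloor.$$
For large $\chi$ we have $N_{-1}\le\chi_{-1}$. By induction, $b_j\ge2$ and $b_jN_j\le\chi_j$. So the condition number is at most $\chi$.

Moreover, $N_j\ge\frac12\sqrt{\chi_jN_{j-1}}$, that is, $\chi_j/N_j\le4\sqrt{\chi_{j-1}/N_{j-1}}$. Iterating gives $\chi_d/N_d\le16\chi^{2^{-d-1}}$. Thus $M=\Omega(\Psi_d(\chi))$.

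In both cases we now have $P=\Omega(D)$, and suitable constants ensure $M\le\chi$. If $\chi$ is below an absolute constant, we use instead a static edge with $\mathcal V_1=\{1\}$, $\mathcal V_2=\{2\}$ and $P=1$. Then Lemma 3 and $P=\Omega(D)$ hold trivially.

**The functions.** Order the coordinates of $z\in\mathbb R^{2n}$ so that the odd ones form $x$ and the even ones form $y$. Let $S_1$ and $S_2$ be the sums of $e_je_{j+1}^\top-e_{j+1}e_j^\top$ over the even and the odd $j\in[1,2n-1]$, respectively. With $\nu=\sqrt{L^2-\mu^2}$, put
$$F_m(z)=\begin{cases}\mu z+\nu(S_1z-e_1),&m\in\mathcal V_1,\\ \mu z+\nu S_2z,&m\in\mathcal V_2,\\ \mu z,&\text{otherwise.}\end{cases}\tag{12}$$
The matrices $S_1,S_2$ are skew-symmetric, have norm at most one, and couple only $x$ with $y$. So each $F_m$ is $L$-Lipschitz and $\mu$-strongly monotone. It is the operator of the function $\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$ plus bilinear and linear terms.

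Let $U_i=\operatorname{span}(e_1,\dots,e_i)$. The operator $F_m$ maps $U_i$ into itself, unless $m\in\mathcal V_1$ and $i$ is even, or $m\in\mathcal V_2$ and $i$ is odd. In those cases it maps $U_i$ into $U_{i+1}$. By induction on the operations of a BBP, the memory of a node can leave $U_{i-1}$ only if some temporal path ending there has made $i$ alternating visits to $\mathcal V_1,\mathcal V_2,\dots$. By Lemma 3, the output lies in $U_N$ with $N=\lfloor2(1+K/P)\rfloor$.

Put $\vartheta=P/M\ge1/5$. The solution satisfies
$$\mu z_j+\vartheta\nu(z_{j+1}-z_{j-1})=0\quad(1\le j\le2n),\qquad z_0=1,\quad z_{2n+1}=0.$$
Let $q\in(0,1)$ solve $q^{-1}-q=\mu/(\vartheta\nu)$. Then
$$z_j^*=\frac{q^j-q^{2n+1}(-q)^{2n+1-j}}{1+q^{4n+2}}.$$
As $n\to\infty$, this vector converges in $\ell_2$ to $(q^j)_{j\ge1}$. For sufficiently large $n$ we therefore have
$$\|\hat z-z^*\|^2\ge\sum_{j>N}(z_j^*)^2\ge\tfrac12q^{2N}\|z^*\|^2.$$
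Finally, $2\log(1/q)\le q^{-1}-q\le5\mu/(L-\mu)$ and $P=\Omega(D)$. This proves Theorem 3. ∎

The path $1,\dots,M$ is a permanent skeleton of these networks. Its condition number is $\Theta(M^2)$, so Theorem 3 is consistent with the skeleton bounds of [1, 7].

**Corollary 2.** *Let $\chi$ exceed an absolute constant, let $\varepsilon$ be below an absolute constant, and let $M\ge\chi$ and $L\ge2\mu$. Consider unconstrained problems and networks with at most $M$ nodes that satisfy Assumptions 1–3. The optimal worst-case number of rounds of a BBP is*
$$\Theta\Big(\big(\Phi_d(\chi)+\sqrt\chi\log M\big)\frac L\mu\log\frac1\varepsilon\Big)\quad\text{if }a=0,\ 1\le d\le\log^2\chi,$$
$$\Theta_{d,a}\Big(\big(\Psi_d(\chi)+\sqrt\chi\log M\big)\frac L\mu\log\frac1\varepsilon\Big)\quad\text{if }a\ge3,\ d\ge1.$$
*The constants in the first line are absolute. In the second line the upper and lower bounds differ by a factor $O(a^3d)$.*

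*Proof.* In view of Corollary 1 and Theorem 3, only the term $\sqrt\chi\log M$ needs a lower bound. It comes from static expanders, an idea used for nonuniform problems in [12].

Cubic graphs with spectral gap bounded below by an absolute constant exist for every even number of vertices greater than two (see [16]). Take one with $\Theta(M/\ell)$ vertices and replace each edge by a path of length $\ell$. Cauchy–Schwarz along these paths shows that the condition number is $O(\ell^2)$, so $\ell=\Theta(\sqrt\chi)$ is admissible. The resulting graph has $M'\le M$ nodes, two of which are at distance $D'=\Omega(\ell\log(M/\ell))=\Omega(\sqrt\chi\log M)$.

Take these two nodes as $\mathcal V_1$ and $\mathcal V_2$, and replace $\nu$ by $M'\nu/2$ in (12). The averaged operator is $L$-Lipschitz, so Assumption 1 holds. The last part of the proof of Theorem 3 applies with $q^{-1}-q=2\mu/\nu$ and $N\le1+K/D'$. ∎

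Both thresholds in Table 1 are therefore of optimal order, for instance whenever $M$ is polynomial in $\chi$. With $d=o(\log^2\chi)$ failing links, Theorem 1 gives the network factor $o(\chi)$. Now suppose that any two graphs differ in at most $\delta\le(1-\eta)\log_2\log\chi$ edges, for a fixed $\eta>0$. Then Theorem 2 applies with $\hat{\mathcal G}=\mathcal G^0$ and $d=a=\delta$, and it also gives $o(\chi)$.

## 5 Conclusion

Acceleration of communication in min-max optimization can be lost even when the network barely moves. One edge change per round, within $O(\log\log\chi)$ edges of a fixed graph, forces $\Omega(\chi\frac L\mu\log\frac1\varepsilon)$ rounds. If links can only fail and recover, the threshold is $\Theta(\log^2\chi)$ simultaneous failures, and we determined the complexity up to absolute constants for every smaller number.

Our algorithm uses node labels and up to $2(d+a)$ vectors per message, and we do not claim its rates for methods that only multiply by gossip matrices. We have not settled the cases of one or two additional links, or whether the term $\sqrt\chi\log M$ can be removed when $L_{\max}=O(L)$.
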